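# Kernel Sections Are as Efficient as Mercer Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare the number of kernel sections with the number of features needed to approximate a prescribed continuous function. Suppose that, for every probability measure on a compact set, the first $n$ Mercer features of a continuous kernel approximate $f$ with root mean square error at most $\varepsilon$. We prove that $Cn/\delta^3$ sections then approximate $f$ *uniformly* with error at most $(1+\delta)\varepsilon$, where $C$ is an absolute constant. Nothing further is assumed about the kernel, the set or the target, and no norm of the target enters the estimate. This answers, for Mercer features, a question of Micchelli, Xu and Zhang. We also compare sections with arbitrary feature maps on the unit ball of the reproducing kernel Hilbert space.

**Keywords:** universal kernels, Mercer features, sparse approximation, uniform norm

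## 1. Introduction

Let $\mathcal Z$ be a compact Hausdorff space and let $C(\mathcal Z)$ denote its continuous complex-valued functions, with the maximum norm $\|\cdot\|_{\mathcal Z}$. By a *kernel* we mean a continuous function $K:\mathcal Z\times\mathcal Z\to\mathbb C$ such that $K_{\mathbf x}:=(K(x_j,x_k))$ is Hermitian and positive semi-definite for every tuple $\mathbf x=(x_1,\dots,x_m)\in\mathcal Z^m$. Repeated entries are allowed throughout. The function $K_y:=K(\cdot,y)$ is the *section* with center $y$. A kernel method returns a linear combination of sections, and the cost of using it is governed by the number of terms. We therefore study the error

$$\sigma_m(f):=\inf\Big\{\Big\|f-\sum_{j=1}^m c_jK_{x_j}\Big\|_{\mathcal Z}:\ \mathbf x\in\mathcal Z^m,\ c\in\mathbb C^m\Big\},\qquad f\in C(\mathcal Z).$$

Micchelli et al. (2006) proved that the sections of a kernel and the features in any of its feature representations have the same closed span in $C(\mathcal Z)$. In particular, a kernel is universal exactly when its features are. They ended by asking for the quantitative counterpart of this fact: for a given target and a given accuracy, how does the number of sections required compare with the number of features required?

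The question calls for a choice of features. If the feature map may be tailored to $f$, then one feature suffices, because any nonzero approximant from the reproducing kernel Hilbert space (RKHS) is a multiple of a member of some orthonormal basis. The features which the kernel itself singles out are those of its Mercer expansion, in their natural order. These depend on a probability measure $\mu$, and for a single $\mu$ neither number bounds the other (Section 6). We shall see that a relationship valid for all kernels appears once $\mu$ is allowed to vary.

Let $S(f,\varepsilon)$ be the least $m$ with $\sigma_m(f)\le\varepsilon$. Let $F(f,\varepsilon,\mu)$ be the least $n\ge1$ such that the first $n$ Mercer features approximate $f$ within $\varepsilon$ in $L^2(\mu)$. Our main result, Theorem 9, gives

$$S\big(f,(1+\delta)\varepsilon\big)\le \frac{C}{\delta^{3}}\,\sup_\mu F(f,\varepsilon,\mu),\qquad 0<\delta\le1, \tag{1}$$

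for every kernel, every $f\in C(\mathcal Z)$ and every $\varepsilon>0$, with an absolute constant $C$. The error on the right is only a mean square error, while that on the left is uniform. There is no logarithmic factor and no dependence on a dimension. The factor $1+\delta$ cannot be replaced by any number less than one.

Earlier comparisons are mainly of two kinds. The first concerns mean square error for one measure. Randomly chosen centers retain the accuracy of regularization when their number exceeds a suitable count of degrees of freedom by a logarithmic factor (Bach, 2013; Rudi et al., 2015). Dolbeault et al. (2023) bound the error of well chosen centers on the unit ball of the RKHS by a tail sum of eigenvalues.

The second kind concerns the uniform norm and is closest to our work. Neumayer et al. (2026) and Neumayer and Ullrich (2026) compare interpolation at points fixed in advance with the widths of the unit ball, the latter by means of designs which maximize a determinant. Wenzel et al. (2023) show that greedy centers adapted to the target gain a factor $m^{-1/2}$. These uniform estimates are products of a norm of the target and a quantity determined by the kernel. They do not register how many features the individual target needs, and they can exceed the bound behind (1) by an arbitrarily large factor.

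Section 2 collects facts about Mercer features. In Section 3 we choose centers at which the uniform error of a regularized fit is controlled by training errors. Section 4 contains the main step, which shows that such a training error is matched by the truncation error of the Mercer expansion for some other weighting of the same points. General feature maps are treated in Section 5 and examples in Section 6.

## 2. Mercer Features

Let $\mathcal H$ be the RKHS of $K$, so that $g(y)=(g,K_y)_{\mathcal H}$ for $g\in\mathcal H$, and let $\mathcal B$ be its closed unit ball. We write $\mathcal P$ for the set of regular Borel probability measures on $\mathcal Z$ and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The Euclidean norm is $|\cdot|$, the $n$-th largest eigenvalue of a matrix $A$ is $\lambda_n(A)$, and $f_{\mathbf x}$ is the vector $(f(x_j))$.

For $\mu\in\mathcal P$ we define positive operators $T_\mu$ on $L^2(\mu)$ and $C_\mu$ on $\mathcal H$ by

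$$T_\mu h:=\int_{\mathcal Z}K(\cdot,y)h(y)\,d\mu(y),\qquad (C_\mu g,g)_{\mathcal H}:=\|g\|_\mu^2 .$$

They are the two products of the restriction map $\mathcal H\to L^2(\mu)$ with its adjoint. Hence they have the same trace $\int K(x,x)\,d\mu(x)$ and the same positive eigenvalues $\lambda_1(\mu)\ge\lambda_2(\mu)\ge\cdots$. We continue this sequence by zeros if it is finite. The eigenvectors of $C_\mu$ with positive eigenvalue are eigenfunctions of $T_\mu$, and these are the *Mercer features*. Since $C_\mu$ is linear in $\mu$,

$$\mu\ge\eta\nu\quad\text{implies}\quad\lambda_n(\mu)\ge\eta\lambda_n(\nu). \tag{2}$$

Let $e_n(f,\mu)$ be the distance in $L^2(\mu)$ from $f$ to the span of the Mercer features with eigenvalue at least $\lambda_n(\mu)$, and set

$$E_n(f):=\sup_{\mu\in\mathcal P}e_n(f,\mu),\qquad \Lambda_n:=\sup_{\mu\in\mathcal P}\lambda_n(\mu).$$

We have included all features tied with the $n$-th. This can only decrease $e_n$, so an upper bound in terms of $E_n(f)$ holds for every way of breaking ties. In terms of spectral projections,

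$$\|1_{[0,\theta)}(T_\mu)f\|_\mu\le e_n(f,\mu)\le E_n(f),\qquad 0<\theta\le\lambda_n(\mu). \tag{3}$$

Expanding $g\in\mathcal H$ in eigenvectors of $C_\mu$ gives

$$E_n(f)\le\|f-g\|_{\mathcal Z}+\sqrt{\Lambda_{n+1}}\,\|g\|_{\mathcal H}. \tag{4}$$

Since $\Lambda_n\le\max_xK(x,x)/n$, the right hand side of (1) is finite whenever $K$ is universal.

Mercer's theorem is usually stated for measures of full support. If $\mathcal Z$ carries such a measure $\nu$, then restricting the supremum to these measures does not change $E_n(f)$. To see this, put $\mu_t:=(1-t)\mu+t\nu$. As $t\to0$, the spectral measures of $f$ for $T_{\mu_t}$ converge weakly to that for $T_\mu$, because their moments converge and their supports stay bounded. Thus (2) and (3) give $e_n(f,\mu)\le\liminf e_n(f,\mu_t)$ when $\lambda_n(\mu)>0$. When $\lambda_n(\mu)=0$, the number $e_n(f,\mu)$ is the distance from $f$ to $\mathcal H$ in $L^2(\mu)$, which is at most $(1-t)^{-1/2}e_n(f,\mu_t)$.

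For discrete measures we work with matrices. Let $w\in[0,\infty)^m$ be nonzero, $W:=\operatorname{diag}w$ and $\mu:=|w|_1^{-1}\sum_jw_j\delta_{x_j}$. The map $h\mapsto|w|_1^{-1/2}W^{1/2}h_{\mathbf x}$ is an isometry from $L^2(\mu)$ into $\mathbb C^m$ which intertwines $T_\mu$ with

$$|w|_1^{-1}\,W^{1/2}K_{\mathbf x}W^{1/2}. \tag{5}$$

Its range contains the range of this matrix, so the positive eigenvalues of the matrix are those of $T_\mu$.

We shall use the following standard consequence of duality.

**Lemma 1** *Let $\mathcal C\subseteq C(\mathcal Z)$ be nonempty and convex. If the distance from $f$ to $\mathcal C$ in $L^2(\nu)$ is at most $\varepsilon$ for every $\nu\in\mathcal P$, then so is the distance in $C(\mathcal Z)$.*

**Proof** Suppose the uniform distance is $D>0$. The Hahn–Banach and Riesz theorems provide a complex measure $\rho$ of total variation one with $\operatorname{Re}\int(f-g)\,d\rho\ge D$ for all $g\in\mathcal C$. Taking $\nu=|\rho|$ gives $D\le\varepsilon$. ■

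One direction of the comparison is simple: sections can be exchanged for equally many features of a suitable measure.

**Proposition 2** *Suppose that $\mathcal Z$ is the support of some $\nu\in\mathcal P$. If $\sigma_n(f)<\varepsilon$, then for some $\mu\in\mathcal P$ of full support the first $n$ Mercer features approximate $f$ uniformly within $\varepsilon$.*

**Proof** Choose $g$ with $\|f-g\|_{\mathcal Z}<\varepsilon$ in the span of $\ell\le n$ linearly independent sections. We may assume $\ell\ge1$. If $\mu_0$ is the uniform measure on their centers, this span is the range of $C_{\mu_0}$. For $\mu_t:=(1-t)\mu_0+t\nu$ we have $C_{\mu_t}\to C_{\mu_0}$ in norm as $t\to0$. Hence the projection of $g$ onto the first $\ell$ eigenvectors of $C_{\mu_t}$ tends to $g$ in $\mathcal H$, and so uniformly. ■

## 3. Centers Chosen by Regularization

Fix $f\in C(\mathcal Z)$ and $\gamma>0$. For $\mathbf x\in\mathcal Z^m$ the *regularized fit* is

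$$g^{\mathbf x}:=\sum_{j}c_jK_{x_j},\qquad c:=(K_{\mathbf x}+\gamma I)^{-1}f_{\mathbf x}.$$

With $G:=(I+K_{\mathbf x}/\gamma)^{-1}$, we define

$$r(\mathbf x):=Gf_{\mathbf x}=\gamma c,\qquad \operatorname{df}(\mathbf x):=\operatorname{tr}(I-G),\qquad Q(\mathbf x):=f_{\mathbf x}^*Gf_{\mathbf x}.$$

Thus $r(\mathbf x)$ is the vector of training errors and $\operatorname{df}(\mathbf x)$ is the number of degrees of freedom. By eigenvalue interlacing, $\operatorname{df}$ does not decrease when points are added. We also set

$$P(x,\mathbf y):=\min_a\Big\{\Big\|K_x-\sum_ka_kK_{y_k}\Big\|_{\mathcal H}^2+\gamma|a|^2\Big\}.$$

Let $\mathbf x^j$ be $\mathbf x$ without its $j$-th entry, and let $\epsilon_j:=f(x_j)-g^{\mathbf x^j}(x_j)$. Block inversion of $K_{\mathbf x}+\gamma I$ yields the familiar leave-one-out identities (compare Wahba, 1990)

$$G_{jj}=\frac{\det(I+K_{\mathbf x^j}/\gamma)}{\det(I+K_{\mathbf x}/\gamma)}=\frac{\gamma}{\gamma+P(x_j,\mathbf x^j)}, \tag{6}$$

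$$r(\mathbf x)_j=G_{jj}\epsilon_j,\qquad Q(\mathbf x)-Q(\mathbf x^j)=G_{jj}|\epsilon_j|^2. \tag{7}$$

We first select $\gamma$, together with some centers which do not depend on $f$. The use of a maximal determinant goes back to Fekete and to Kiefer and Wolfowitz (1960). For kernels, see Neumayer and Ullrich (2026).

**Lemma 3** *If $k\ge1$ and $\dim\mathcal H>k$, then there are $\gamma>0$, $\mathbf u\in\mathcal Z^{2k}$ and $\mathbf v\in\mathcal Z^{2k-1}$ such that $\operatorname{df}(\mathbf u)=k$ and $P(x,\mathbf v)\le\gamma$ for all $x\in\mathcal Z$.*

**Proof** The maximum of $\operatorname{df}$ over $\mathcal Z^{2k}$ is continuous in $\gamma$. It tends to zero as $\gamma\to\infty$ and exceeds $k$ for small $\gamma$. Choose $\gamma$ so that it equals $k$, and let $\mathbf u$ attain it.

Let $\mathbf v$ maximize $\det(I+K_{\mathbf v}/\gamma)$ over $\mathcal Z^{2k-1}$. For the tuple $(\mathbf v,x)$, Equation (6) shows that the last diagonal entry of $G$ is the largest. Since $\operatorname{tr}G\ge k$, this entry is at least $1/2$, which means that $P(x,\mathbf v)\le\gamma$. ■

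Next, we add centers at which $f$ is hardest to fit.

**Proposition 4** *Let $k$ and $\gamma$ be as in Lemma 3. There is $\mathbf z\in\mathcal Z^{8k-1}$ such that $\operatorname{df}(\mathbf z)\ge k$ and*

$$|f(x)-g^{\mathbf z}(x)|^2\le\frac1k\,|r(\mathbf z,x)|^2,\qquad x\in\mathcal Z.$$

**Proof** Let $\mathbf y\in\mathcal Z^{4k}$ maximize $Q(\mathbf u,\mathbf v,\mathbf y)$ and put $\mathbf z:=(\mathbf u,\mathbf v,\mathbf y)$. Then $\operatorname{df}(\mathbf z)\ge\operatorname{df}(\mathbf u)=k$.

Consider $\mathbf x:=(\mathbf z,x)$, which has length $m=8k$, and let $j$ be one of its last $4k+1$ indices. The tuple $\mathbf x^j$ contains $\mathbf v$, so $G_{jj}\ge1/2$ by (6). By the choice of $\mathbf y$ we have $Q(\mathbf x^j)\le Q(\mathbf x^m)$. Therefore (7) gives

$$|\epsilon_m|^2\le2G_{mm}|\epsilon_m|^2\le2G_{jj}|\epsilon_j|^2\le4|r(\mathbf x)_j|^2 .$$

Since $\epsilon_m=f(x)-g^{\mathbf z}(x)$, averaging over these $j$ completes the proof. ■

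This gives a first version of (1), with small constants, in which features are counted by degrees of freedom.

**Corollary 5** *Suppose that for every $\mu\in\mathcal P$ there is $t>0$ with $\operatorname{tr}\,T_\mu(T_\mu+t)^{-1}\le k$ and $\|f-T_\mu(T_\mu+t)^{-1}f\|_\mu\le\varepsilon$. Then $\sigma_{8k}(f)\le\sqrt8\,\varepsilon$.*

**Proof** If $\dim\mathcal H\le k$, then $k$ sections span $\mathcal H$ and Lemma 1 applies. Otherwise let $\mu$ be the empirical measure of the tuple $(\mathbf z,x)$ in Proposition 4. Degrees of freedom decrease strictly with the regularization parameter, so (5) shows that $t\ge\gamma/(8k)$. The training error is nondecreasing in the parameter, and hence $|r(\mathbf z,x)|^2\le8k\varepsilon^2$. ■

We shall also need the greedy argument which underlies the estimates of Wenzel et al. (2023).

**Lemma 6** *Let $k$ and $\gamma$ be as in Lemma 3. For $h\in\mathcal H$ and $N\ge1$ we have $\sigma_{2k+N}(h)\le\|h\|_{\mathcal H}\sqrt{\gamma/N}$.*

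**Proof** Let $\mathcal V_0$ be spanned by the sections centered at $\mathbf v$. Given $\mathcal V_i$, let $h_i$ be the component of $h$ orthogonal to it. Form $\mathcal V_{i+1}$ by adjoining $K_x$, where $x$ maximizes $|h_i|$. The distance from $K_x$ to $\mathcal V_i$ is at most $\sqrt\gamma$, so

$$\|h_i\|_{\mathcal H}^2-\|h_{i+1}\|_{\mathcal H}^2\ge\|h_i\|_{\mathcal Z}^2/\gamma .$$

Summing over $i<N$, we find an index $i<N$ with $\|h_i\|_{\mathcal Z}^2\le\gamma\|h\|^2_{\mathcal H}/N$. ■

## 4. From Mercer Features to Kernel Sections

Regularization shrinks the leading features as well as the others. For a fixed measure its error can therefore be large while the truncation error is zero. This is the saturation of Tikhonov regularization (Engl et al., 1996), and it is what separates Corollary 5 from (1).

The difficulty cannot be removed by considering uniform measures alone. Let $\mathcal Z$ be a finite set, $K(x,y)=1+\delta_{xy}$ and $f=1$. Then $f$ is the first eigenfunction for the uniform measure on every subset, yet $\sigma_m(f)>0$ unless every point is used as a center. We must vary the weights.

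Fix $\mathbf x\in\mathcal Z^m$ and $\gamma>0$. For $w\in[0,\infty)^m$ and $W:=\operatorname{diag}w$ we set

$$A_w:=\gamma^{-1}W^{1/2}K_{\mathbf x}W^{1/2},\qquad G_w:=(I+A_w)^{-1},\qquad s_w:=G_wW^{1/2}f_{\mathbf x},$$

$$M_w:=G_wA_wG_w,\qquad h_j(w):=1-(G_w)_{jj},\qquad d(w):=\operatorname{tr}(I-G_w).$$

When all weights equal one, $s_w=r(\mathbf x)$ and $d(w)=\operatorname{df}(\mathbf x)$. The eigenvalues of $A_w$ are those of $\gamma^{-1}K_{\mathbf x}^{1/2}WK_{\mathbf x}^{1/2}$, so they are nondecreasing in $w$.

**Lemma 7** *Let $V$ be a diagonal matrix with positive diagonal entries and put $w':=Vw$.*

*(a) We have $s_{w'}=Us_w$ and $M_{w'}=UM_wU^*$, where*

$$U:=G_{w'}V^{1/2}G_w^{-1}=G_{w'}V^{1/2}+(I-G_{w'})V^{-1/2}.$$

*(b) If $V=e^{tD}$ with $D$ real and diagonal, then the derivatives of $s_{w'}$ and $d(w')$ at $t=0$ are $(G_w-\frac12I)Ds_w$ and $\operatorname{tr}(DM_w)$.*

*(c) If $V$ multiplies the $j$-th weight by $1+\beta$ and fixes the others, then*

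$$(s_{w'})_j=\frac{\sqrt{1+\beta}}{1+\beta h_j(w)}\,(s_w)_j .$$

**Proof** The two expressions for $U$ agree because $V^{1/2}A_w=A_{w'}V^{-1/2}$. The first expression gives (a). Differentiating the second gives $(G_w-\frac12I)D$, since the terms containing the derivative of $G_{w'}$ cancel. The derivative of $d(w')$ is $\frac12\operatorname{tr}G_w(DA_w+A_wD)G_w$. This proves (b).

For (c), interchange $w$ and $w'$ in (a) to obtain

$$s_w=\big(G_wV^{-1/2}+(I-G_w)V^{1/2}\big)s_{w'} .$$

This matrix differs from $I$ only in its $j$-th column, and its $j$-th diagonal entry is $(1+\beta h_j(w))/\sqrt{1+\beta}$. ■

The next result is the main step. We have not tried to optimize its constants.

**Proposition 8** *If $\mathbf x\in\mathcal Z^m$, $m\ge2^{63}n$ and $\operatorname{df}(\mathbf x)\ge m/8$, then*

$$|r(\mathbf x)|\le2^{37}\sqrt m\,E_n(f).$$

**Proof** Put $\varepsilon:=E_n(f)$. Split the vector $G_ws_w=G_w^2W^{1/2}f_{\mathbf x}$ into its spectral components for eigenvalues of $A_w$ less than $\lambda_n(A_w)$ and for the remaining eigenvalues. By (3) and (5),

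$$|G_ws_w|\le\varepsilon\,|w|_1^{1/2}+\frac{|s_w|}{\lambda_n(A_w)}\qquad\text{whenever }\lambda_n(A_w)>0. \tag{8}$$

We shall find weights for which the left hand side is at least twice the last term.

*Step 1: extremal weights.* Consider the continuous function

$$\Psi(w):=\frac{|s_w|\,\big(d(w)-m/16\big)_+}{\max\{1,|w|_\infty\}} .$$

Since $|s_w|\le|w|_\infty^{1/2}|f_{\mathbf x}|$ and $d(w)\le m$, it tends to zero at infinity and attains its maximum at some $w^*$. Comparison with unit weights gives

$$\Psi(w^*)\ge m\,|r(\mathbf x)|/16 . \tag{9}$$

We may assume that $\Psi(w^*)>0$. For the rest of the proof, $A,G,M,s$ without subscripts refer to $w^*$. Put

$$\psi:=d(w^*)-m/16\in(0,m),\qquad \omega:=\max\{1,|w^*|_\infty\},$$

and define nonnegative vectors $a,b,c$ by

$$a_j:=\frac{|s_j|}{|s|},\qquad b_j:=\sqrt{\frac{M_{jj}}{\psi}},\qquad c_j:=\frac{|(Gs)_j|}{|s|}.$$

Thus $|a|=1$ and $|c|\le1$. By Lemma 7(b), the logarithmic derivative of the numerator of $\Psi$ along $e^{tD}w^*$ at $t=0$ is

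$$\frac{\operatorname{Re}(Ds,Gs)-\frac12(Ds,s)}{|s|^2}+\frac{\operatorname{tr}(DM)}{\psi}. \tag{10}$$

Multiplying all weights by $e^t>1$ multiplies the denominator by at most $e^t$. Hence (10) is at most one for $D=I$, and so

$$|b|^2=\operatorname{tr}M/\psi\le3/2 . \tag{11}$$

Lowering one weight does not increase the denominator. Hence (10) is nonnegative when $D$ is the $j$-th coordinate projection. This gives $a_j^2\le2a_jc_j+2b_j^2$, and therefore $a_j\le2c_j+\sqrt2\,b_j$. Multiplying by $a_j$ and summing, we obtain

$$1\le2|c|+\sqrt2\,(a,b). \tag{12}$$

*Step 2: lifting $n$ eigenvalues.* Let $\ell:=m/(48\psi)$. For all $t\ge0$ we have

$$\frac t{t+1}-\frac t{t+\ell}\le\frac{\ell t}{(t+1)^2}.$$

Together with (11), this gives

$$\operatorname{tr}A(A+\ell I)^{-1}\ge d(w^*)-\ell\operatorname{tr}M\ge m/32 .$$

The diagonal entries of $A(A+\ell I)^{-1}$ lie in $[0,1]$, so at least $m/64$ of them are at least $1/64$. Among their indices, let $\Gamma$ consist of the $128n$ with the smallest values of $a_j^2+b_j^2+c_j^2$. These values sum to less than $4$ over all $j$, so

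$$\sum_{j\in\Gamma}(a_j^2+b_j^2+c_j^2)\le2^{15}n/m\le2^{-48}. \tag{13}$$

Let $A^\Gamma$ be the principal submatrix of $A$ on $\Gamma$. By block inversion, $(A^\Gamma+\ell I)^{-1}$ is dominated by the corresponding submatrix of $(A+\ell I)^{-1}$. Every diagonal entry of $A^\Gamma(A^\Gamma+\ell I)^{-1}$ is therefore at least $1/64$. Taking the trace gives $2n\le n+128n\lambda_n(A^\Gamma)/\ell$, whence

$$\lambda_n(A^\Gamma)\ge\ell/128\ge2^{-13}m/\psi .$$

Put $L:=2^{31}$ and $\tau:=2^{-7}$. For $\xi\in\{0,1\}^m$, let $V$ be the diagonal matrix whose $j$-th entry is $L(1+\tau)^{\xi_j}$ for $j\in\Gamma$ and $(1+\tau)^{\xi_j}$ otherwise. Primes will refer to the weights $w':=Vw^*$. For every $\xi$,

$$\lambda_n(A')\ge L\lambda_n(A^\Gamma)\ge2^{18}m/\psi,\qquad|w'|_1\le2^{32}m\omega . \tag{14}$$

*Step 3: the vectors of Step 1 change little.* For $u\in\mathbb C^m$, let $u_\Gamma$ be its restriction to $\Gamma$. Since $V\ge I$, Lemma 7(a) gives

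$$|Uu-u|\le2|(V^{1/2}-I)u|,\qquad|(V^{1/2}-I)u|\le\tfrac\tau2|u|+2^{16}|u_\Gamma| . \tag{15}$$

Define $a_j':=|s_j'|/|s|$ and $b_j':=(M'_{jj}/\psi)^{1/2}$. The numbers $b_j$ and $b_j'$ are the row norms of $\psi^{-1/2}M^{1/2}$ and $\psi^{-1/2}UM^{1/2}$. Apply (15) to $s$ and to the columns of $M^{1/2}$. By (11) and (13),

$$|a'-a|\le2\tau,\qquad|b'-b|\le3\tau . \tag{16}$$

Moreover, $UGs=G'V^{1/2}s$, so that

$$G's'-Gs=G'(s'-V^{1/2}s)+(U-I)Gs .$$

Applying (15) to $s$ and to $Gs$, we find

$$|G's'-Gs|\le5\tau|s| . \tag{17}$$

*Step 4: a lower bound at one vertex.* We claim that for some $\xi$,

$$|G's'|\ge2^{-16}\,|s|\,\psi/m . \tag{18}$$

If $|c|\ge1/8$, this follows from (17). Otherwise (12) gives $(a,b)\ge1/2$, and then (16) gives $(a',b')\ge1/4$ and $|a'|^2\le2$. Hölder's inequality shows that $(a',b')^4\le m^2|a'|^2\sum_j(a_j')^2(b_j')^4$. Consequently, for every $\xi$,

$$\sum_j|s_j'|^2(M_{jj}')^2\ge2^{-9}\,|s|^2\psi^2/m^2 . \tag{19}$$

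For any weights $w$ define

$$z_w:=\sqrt2\,s_{2w}-s_w=(I+2A_w)^{-1}s_w,$$

so that $|z_w|\le|G_ws_w|$. Fix $\xi$ and $j$, and let $w''$ be the weights obtained by changing $\xi_j$. This multiplies $w_j'$ by $1+\beta$, where $\tau/2\le|\beta|\le\tau$. Write $h:=h_j(w')$ and $\tilde h:=h_j(2w')$. Lemma 7(c), applied at $w'$ and at $2w'$, gives

$$\frac{(z_{w''})_j}{\sqrt{1+\beta}}=\frac{(z_{w'})_j+s_j'}{1+\beta\tilde h}-\frac{s_j'}{1+\beta h}.$$

Clearing denominators, we get

$$|\beta|\,|\tilde h-h|\,|s_j'|\le2\big(|(z_{w'})_j|+|(z_{w''})_j|\big).$$

The number $\tilde h-h$ is the $j$-th diagonal entry of $A'(I+A')^{-1}(I+2A')^{-1}$, so it is at least $M'_{jj}/2$. Hence

$$\tau^2(M'_{jj})^2|s_j'|^2\le2^7\big(|(z_{w'})_j|^2+|(z_{w''})_j|^2\big).$$

Now average over $\xi$ and sum over $j$. Changing $\xi_j$ is a bijection of $\{0,1\}^m$, so the two terms on the right have the same average. By (19),

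$$2^{-9}\tau^2|s|^2\psi^2/m^2\le2^8\max_\xi|G's'|^2,$$

which proves (18).

Finally, we apply (8) at a vertex satisfying (18). Using (14) and $|s'|\le2|s|$, we obtain

$$2^{-16}|s|\psi/m\le2^{16}\varepsilon\sqrt{m\omega}+2^{-17}|s|\psi/m .$$

Since $\omega\ge1$, it follows that $\Psi(w^*)=|s|\psi/\omega\le2^{33}\varepsilon m^{3/2}$. The proposition follows from (9). ■

We can now prove the main result, which implies (1).

**Theorem 9** *There is an absolute constant $C$ such that, for every kernel on a compact Hausdorff space $\mathcal Z$, every $f\in C(\mathcal Z)$, every $n\ge1$ and every $\delta\in(0,1]$,*

$$\sigma_m(f)\le(1+\delta)\,E_n(f)\qquad\text{whenever } m\ge Cn/\delta^3 .$$

**Proof** Put $\varepsilon:=E_n(f)$ and $k:=2^{61}n$. If $\dim\mathcal H\le k$, then $k$ sections span $\mathcal H$, and Lemma 1 gives $\sigma_k(f)\le\varepsilon$.

Otherwise take $\gamma$ from Lemma 3 and the tuple $\mathbf z$, of length $p:=8k-1$, from Proposition 4. Proposition 8 applies to $\mathbf z$ and to every $(\mathbf z,x)$. Therefore the function $g:=g^{\mathbf z}=\sum_jc_jK_{z_j}$ satisfies

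$$\|f-g\|_{\mathcal Z}\le C_1\varepsilon,\qquad|c|\le C_1\varepsilon\sqrt k/\gamma, \tag{20}$$

with an absolute constant $C_1$. It remains to reduce the factor in the error to $1+\delta$.

Let $\mu_0$ be the empirical measure of $\mathbf z$. We have

$$p/8\le\operatorname{df}(\mathbf z)\le n+p\lambda_n(K_{\mathbf z})/\gamma$$

and $n\le p/16$, so $\lambda_n(\mu_0)=\lambda_n(K_{\mathbf z})/p\ge\gamma/(16p)$. Put $\eta:=\delta/2$, take any $\nu\in\mathcal P$, and set

$$\mu:=(1-\eta)\nu+\eta\mu_0,\qquad\theta:=\frac{\eta\gamma}{16p}.$$

By (2), $\lambda_n(\mu)\ge\theta$. Let $\mathcal V\subseteq\mathcal H$ be spanned by the Mercer features of $\mu$ with eigenvalue at least $\theta$. For $h\in C(\mathcal Z)$, let $Rh\in\mathcal V$ be the best approximation to $h$ in $L^2(\mu)$. Then $\|Rh\|_{\mathcal H}\le\theta^{-1/2}\|h\|_\mu$, and (3) gives

$$\|f-Rf\|_\nu\le(1-\eta)^{-1/2}\varepsilon\le(1+\eta)\varepsilon . \tag{21}$$

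The function $q:=g-Rg$ is the component of $g$ orthogonal to $\mathcal V$ in $\mathcal H$, so $\|q\|_\mu^2\le\theta\|q\|_{\mathcal H}^2$. Thus

$$\|q\|_{\mathcal H}^2=(q,g)_{\mathcal H}=\sum_j\overline{c_j}\,q(z_j)\le|c|\sqrt{p/\eta}\,\|q\|_\mu\le\tfrac14|c|\sqrt\gamma\,\|q\|_{\mathcal H}.$$

Since $Rf-g=R(f-g)-q$, these estimates and (20) yield

$$\|Rf-g\|_{\mathcal H}\le\rho:=C_2\,\varepsilon\sqrt{\frac{k}{\eta\gamma}},$$

with $C_2$ absolute. Neither $g$ nor $\rho$ depends on $\nu$. By (21) and Lemma 1, the uniform distance from $f$ to $g+\rho\mathcal B$ is at most $(1+\eta)\varepsilon$. Lemma 6 now gives

$$\sigma_{10k+N}(f)\le(1+\eta)\varepsilon+C_2\,\varepsilon\sqrt{\frac{k}{\eta N}} .$$

The choice $N:=\lceil C_2^2k/\eta^3\rceil$ completes the proof. ■

## 5. General Feature Maps

For the worst target in $\mathcal B$, Proposition 8 is not needed and the constants are small. There is also a matching lower bound for every kernel. As in the definition of a universal kernel, we consider all compact subsets $\mathcal Z'\subseteq\mathcal Z$. Let $\sigma_m(f,\mathcal Z')$ be the best uniform error on $\mathcal Z'$ with $m$ centers in $\mathcal Z'$, and put

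$$\Sigma_m:=\sup_{\mathcal Z'}\ \sup_{f\in\mathcal B}\ \sigma_m(f,\mathcal Z').$$

**Theorem 10** *For every kernel and every $n\ge1$,*

$$\Sigma_{12n}\le\sqrt{\Lambda_{n+1}}\qquad\text{and}\qquad\Sigma_n\ge\sqrt{\Lambda_{96n}/8}.$$

**Proof** For even $k$, the tuple $\mathbf u$ of Lemma 3 satisfies

$$\lambda_{k/2+1}(K_{\mathbf u})\ge\gamma/2, \tag{22}$$

since otherwise $\operatorname{df}(\mathbf u)<\frac k2+\frac13\cdot\frac{3k}2=k$.

Restriction to $\mathcal Z'$ increases neither RKHS norms nor $\Lambda_{n+1}$, so for the upper bound we may take $\mathcal Z'=\mathcal Z$. Let $k:=2n$. If $\dim\mathcal H\le k$, the error is zero. Otherwise (22) gives $\gamma\le8n\Lambda_{n+1}$, and we apply Lemma 6 with $N=8n$.

For the lower bound we use a consequence of Weyl's inequality. If $K$ is the sum of a kernel of rank at most $j$ and a kernel whose diagonal is bounded by $\kappa$, then

$$\Lambda_{j+\ell}\le\kappa/\ell,\qquad\ell\ge1. \tag{23}$$

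Let $k:=32n$. We may assume that $\dim\mathcal H>k$, since otherwise $\Lambda_{96n}=0$. Projecting onto the sections centered at $\mathbf v$ in Lemma 3 and using (23), we get $\Lambda_{3k}\le\gamma/k$.

Let $\mathcal E\subseteq\mathbb C^{2k}$ be spanned by the first $N:=16n$ eigenvectors of $K_{\mathbf u}$, and choose $a$ uniformly from its unit sphere. The projection of $a$ onto a subspace of dimension at most $n$ is no longer than its projection onto a suitable fixed $n$-dimensional subspace of $\mathcal E$. The squared length of the latter has the beta distribution with parameters $n$ and $N-n$. It is therefore at least $1/2$ with probability

$$2^{1-N}\sum_{j<n}\binom{N-1}j\le2^{1-16n}(16e)^n .$$

There are at most $(64e)^n$ sets of $n$ columns of $K_{\mathbf u}$, and $2(e^2/64)^n<1$. Hence some $a$ has distance at least $1/\sqrt2$ from the span of every such set.

By (22), there is $f\in\mathcal B$ with $f_{\mathbf u}=\sqrt{\gamma/2}\,a$. If $\mathcal Z'$ is the set of entries of $\mathbf u$, then $\sigma_n(f,\mathcal Z')^2\ge\gamma/(8k)\ge\Lambda_{96n}/8$. ■

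Now let $K(x,y)=\sum_i\phi_i(x)\overline{\phi_i(y)}$ be any feature representation of $K$. On the unit ball, sections compete with these features even when the features are selected separately for each target.

**Corollary 11** *The following hold for every kernel.*

*(a) If some $n$-dimensional subspace of $C(\mathcal Z)$ approximates every $f\in\mathcal B$ uniformly within $\varepsilon$, then $\Sigma_{12n}\le\varepsilon$.*

*(b) Suppose that every $f\in\mathcal B$ is uniformly within $\varepsilon$ of a sum $\sum_ic_i\phi_i$ with at most $n$ nonzero coefficients and $|c|\le R$. Then $\Sigma_{12N}\le2\varepsilon$ for every positive integer $N\ge32R^4n$.*

*(c) Let $J$ be a set of $n$ indices and $\kappa:=\max_x\sum_{i\notin J}|\phi_i(x)|^2$. For $f\in C(\mathcal Z)$, $g\in\mathcal H$ and $\ell\ge1$,*

$$\sigma_{12(n+\ell)}(f)\le\|f-g\|_{\mathcal Z}+\|g\|_{\mathcal H}\sqrt{\kappa/\ell}.$$

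**Proof** For (a), suppose that $\lambda_{n+1}(\mu)>0$. Some function of $\mathcal H$-norm one in the span of the first $n+1$ Mercer features is orthogonal in $L^2(\mu)$ to the given subspace. Hence $\lambda_{n+1}(\mu)\le\varepsilon^2$, and Theorem 10 applies. Part (c) follows from (23) and the same theorem.

For (b), recall that the adjoint of the map $c\mapsto\sum_ic_i\phi_i$ is an isometry from $\mathcal H$ into $\ell^2$. Suppose that $\lambda_N(\mu)>0$, and let $\Pi$ be the projection of $\ell^2$ onto the image of the span of the first $N$ Mercer features. A uniformly random unit vector $u$ in this image satisfies

$$\mathbb E\sum_i|u_i|^4=\frac{2}{N(N+1)}\sum_i\Pi_{ii}^2\le\frac2N .$$

Fix $u$ with $\sum_i|u_i|^4\le2/N$ and put $f:=\sum_iu_i\phi_i$, so that $\|f\|_{\mathcal H}=1$. For every admissible sum $g=\sum_ic_i\phi_i$,

$$|(g,f)_{\mathcal H}|=|(c,u)|\le R(2n/N)^{1/4}\le1/2 .$$

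The projection of $f-g$ onto the first $N$ Mercer features thus has $\mathcal H$-norm at least $1/2$, and so $\|f-g\|_\mu\ge\frac12\sqrt{\lambda_N(\mu)}$. It follows that $\Lambda_N\le4\varepsilon^2$, and Theorem 10 applies again. ■

## 6. Examples

Our first example shows why Theorem 9 has the form it does. Given $m$, choose $a\in(0,\pi/m)$ with $a/\pi$ irrational. On the unit circle with arc distance $D$, let

$$K(x,y):=\max\{0,\,1-D(x,y)/a\}.$$

All Fourier coefficients of this kernel are positive, so it is universal. The constant $1$ is its first Mercer feature for the uniform measure. However, any $m$ sections have a common zero, so $\sigma_m(1)=1$. We draw three conclusions.

- The supremum over $\mu$ in (1) cannot be replaced by one measure, even the invariant measure of an invariant kernel.
- Since $E_1(1)\le1$, the factor $1+\delta$ cannot be replaced by a number less than one, whatever the multiple of $n$ allowed.
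- The inequality (1) cannot be reversed. A single section has infinitely many nonzero Fourier coefficients, so the number of features it needs for the uniform measure is unbounded as $\varepsilon\to0$.

Next, we show that $E_n(f)$ can be much smaller than the estimates based on the RKHS norm. Let $K_0$ be universal on an infinite set $\mathcal Z$, with $K_0(x,x)\le1$. Put $K:=1+tK_0$, where $0<t\le1/2$, and take $f=1$. For every $\mu$ we have $\|T_\mu f-f\|_\mu\le t$ and $\lambda_2(\mu)\le t$. Hence $E_n(f)\le2t$. On the other hand, $\Lambda_{n+1}$ is at least $t$ times its positive value for $K_0$, and $\|g\|_{\mathcal H}\ge\|g\|_{\mathcal Z}/\sqrt2$. For fixed $n$, the right hand side of (4) is therefore at least a constant multiple of $\sqrt t$, whichever $g$ is used.

Finally, consider a Schoenberg kernel $\sum_ka_kP_k((x,y))$ on the sphere $\mathbb S^d$, where $P_k$ is the ultraspherical polynomial of degree $k$. Let $n$ be the dimension of the spherical polynomials of degree at most $r$. The addition formula and Corollary 11(c) give

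$$\sigma_{24n}(f)\le\Big(\frac1n\sum_{k>r}a_kP_k(1)\Big)^{1/2}\|f\|_{\mathcal H},\qquad f\in\mathcal H,$$

with no regularity assumption on the coefficients. The sum is the total of the omitted eigenvalues. Thus centers adapted to the target achieve in the uniform norm a bound of the form which Dolbeault et al. (2023) obtain in mean square for fixed centers.

## 7. Conclusion

For every kernel and every continuous target, the number of sections needed for uniform approximation lies between two counts of Mercer features. Up to an arbitrarily small change in the error, it is at least the number needed uniformly for the most favorable measure, when measures of full support exist. It is at most a constant multiple of the number needed in mean square for the least favorable measure. In the worst case over the unit ball and over compact subsets, it is determined up to constants by the numbers $\Lambda_n$.

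Several questions remain. The constant in Theorem 9 is very large, in contrast to those in Corollary 5 and Theorem 10, and we do not know the best dependence on $\delta$. Our centers are defined by extremal problems, and we have not studied the cost of computing them. It is also open whether (1) persists when any $n$ Mercer features may be selected in place of the first $n$.
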